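\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assume}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{Data-driven sliding mode control with near-optimal\\ noise tolerance under matched disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies sliding mode control of discrete-time systems whose drift is an unknown linear combination of known functions. The data are $T\ge3$ samples of full rank, with noise bounded entrywise by $\delta$. One semidefinite program (SDP) returns the sliding surface, the controller and a bound on the gain from disturbance to state. The main result is that this SDP is also nearly necessary. Suppose that the disturbance is matched, the linear part is stabilizable, and the nonlinearity is $o(|x|)$ at the origin (local case) or at infinity (global case). If the SDP is infeasible, then at noise levels above $(1+\sqrt{\pi\ee\ln T})\delta$ no causal controller achieves local stability, respectively global boundedness, under arbitrary switching among the models consistent with the data. A corresponding bound holds for the optimal gain. The order $\sqrt{\ln T}$ is sharp for this SDP, and without matching no finite factor exists.
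\end{abstract}

\section{Introduction}

A controller computed from a noisy experiment has to work for every model that the experiment cannot rule out. Semidefinite programs (SDPs) built from measured trajectories achieve this for linear systems \citep{PT20} and for many nonlinear ones \citep{DRT23,MSA23}. Most of them give sufficient conditions only. When such a program is infeasible, one cannot tell whether the data are too poor or the method is too conservative.

Data-driven sliding mode control (SMC) includes model-reference designs for linear plants \citep{RIFF26} and the design of \citet{LZS24} for multi-input nonlinear plants, which is our starting point. Their Theorem~3.2 fixes a sliding surface, replaces the bound on each noise sample by a bound on the total noise energy, and computes a nominal gain from an $H_\infty$-type SDP. No converse is given. The gain bound refers to an input that combines the disturbance with a state-dependent residual.

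Converse results are known for restricted classes of controllers. Under an energy bound, the matrix S-lemma decides exactly whether a linear gain with a common quadratic Lyapunov function exists \citep{WCM22}. For per-sample bounds there are sufficient conditions with several multipliers \citep{BDT21,BSA23} or with a tighter outer bound on the noise \citep{HCW26}. Related semidefinite relaxations are known to lose only a constant or logarithmic factor \citep{Nes98,NRT99,BN02}, but the comparison is with an exact quadratic condition. This does not limit what other controllers can do. Indeed, nonlinear feedback can outperform linear feedback under time-varying uncertainty \citep{BM99}.

This paper compares one SMC design with all causal controllers, for the plant class of \citet{LZS24}. Its contributions are the following.
\begin{itemize}
\item We give an SDP that selects the sliding surface together with the controller and has no scalars to tune. It bounds the gain from the actual disturbance: globally for sector-bounded nonlinearities, globally with a bias for sublinear ones, and locally for those of higher order at the origin (Theorem~\ref{thm:design}).
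\item Our main result is a converse for the last two classes, when the disturbance is matched and the linear part is stabilizable (Theorem~\ref{thm:main}). Let $\kappa=\sqrt{\pi\ee\ln T}$ and $\rho>\kappa$. If any causal controller is robustly stabilizing at noise level $(1+\rho)\delta$, then the SDP is feasible at level $\delta$. Its optimal gain is at most $\rho/(\rho-\kappa)$ times the gain of that controller. The competitor may be nonlinear, dynamic and discontinuous, and no Lyapunov function is assumed for it.
\item We show that every design with a common quadratic Lyapunov function can lose a factor $\sqrt{\log_2T}$, that passing to an energy bound can lose $\sqrt T$, and that the converse fails with every factor if matching is dropped.
\end{itemize}
Robustness here allows the model to switch among those consistent with the data. Every design based on a common Lyapunov function has this property. The converse does not apply to controllers that rely on the model being constant: for constant linear models, nonlinear dynamic feedback can stabilize any compact set of stabilizable systems \citep{SHW26}.

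Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} contains the design and its converse, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, $|z|_M^2=z^\top Mz$, and $\one$ for a vector of ones. The plant is
\begin{equation}\label{eq:plant}
x(k+1)=A_xx(k)+A_qQ(x(k))+Bu(k)+Dw(k),
\end{equation}
with $x\in\R^{n_x}$, $u\in\R^{n_u}$ and $w\in\R^{n_w}$. The continuous map $Q:\R^{n_x}\to\R^{n_q}$ and the matrices $B$ and $D$ are known, and $A=[A_x,A_q]$ is unknown. Let $n_z=n_x+n_q$, partition $I_{n_z}=[E_x,E_q]$, and put $Z(x)=E_xx+E_qQ(x)$.

An experiment gives matrices $U_0,X_0,X_1,Z_0$ with columns $u(t)$, $x(t)$, $x(t+1)$ and $z_t=Z(x(t))$, for $t=0,\dots,T-1$. With $W_0$ the matrix of unmeasured disturbances,
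\begin{equation}\label{eq:data}
\bar X:=X_1-BU_0=AZ_0+DW_0 .
\end{equation}
The following assumption holds throughout.

\begin{assume}\label{ass:data}
The entries of $W_0$ lie in $[-\delta,\delta]$ for a known $\delta>0$. The matrix $Z_0$ has full row rank, $B$ has full column rank, and $T\ge3$.
\end{assume}

The models consistent with the data at a noise level $\delta'\ge\delta$ form the set
\[
\Sigma(\delta')=\{A':\ \bar X=A'Z_0+DW\text{ for some }W\text{ with entries in }[-\delta',\delta']\}.
\]
A controller is assessed at level $\delta'$ on the system
\begin{equation}\label{eq:switched}
x(k+1)=A(k)Z(x(k))+Bu(k)+Dw(k),\qquad A(k)\in\Sigma(\delta').
\end{equation}
A \emph{causal controller} is any sequence of maps that determine $u(k)$ from $x(0),\dots,x(k)$ and from $A(j),w(j)$ for $j<k$. The maps may depend on the data and need no regularity.

We distinguish a local and a global case:
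\begin{itemize}
\item[(L)] $Q(x)=o(|x|)$ as $x\to0$;
\item[(G)] $Q(x)=o(|x|)$ as $|x|\to\infty$.
\end{itemize}
Every $Q$ that vanishes and is differentiable at the origin satisfies (L) once its linear part is moved into $A_x$. Every bounded $Q$ satisfies (G).

Performance is measured by the inequality
\begin{equation}\label{eq:gain}
\sum_{k=0}^{H}|x(k)|^2\le\gamma^2\sum_{k=0}^{H-1}|w(k)|^2+cH,
\end{equation}
required for $x(0)=0$, all $H\ge1$ and all sequences $A(k)$ in \eqref{eq:switched}. A controller has \emph{local gain} $\gamma$ if, for some $\epsilon_0>0$, this holds with $c=0$ whenever $\sum_{k<H}|w(k)|^2\le\epsilon_0$. It has \emph{global gain} $\gamma$ if, for some bias $c$, this holds for every $w$. We denote by $\gamma_*(\delta')\in[0,\infty]$ the infimum over all causal controllers of the local gain in case (L), and of the global gain in case (G).

The goal is a tractable SMC design whose noise tolerance and gain are close to those of the best causal controller.

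\section{Data-driven sliding mode control}\label{sec:main}

We use the sliding variable and controller
\begin{equation}\label{eq:controller}
s(k)=Nx(k),\qquad u(k)=-N\bar XG\,Z(x(k)),
\end{equation}
where $NB=I_{n_u}$ and $Z_0G=I_{n_z}$. This is the discrete-time equivalent control \citep{BFU95} for the model $\bar XG$. Treating the right inverse $G$ as a design variable follows \citet{PT20} and \citet{DRT23}. Both $N$ and $G$ are chosen in Section~\ref{sec:design}.

\subsection{Reachability of the sliding surface}

The controller brings the state to a band around $s=0$ in one step.

\begin{theorem}\label{thm:reach}
Let $\Phi=I-BN$. Under \eqref{eq:controller}, system \eqref{eq:switched} at level $\delta$ satisfies
\begin{equation}\label{eq:loop}
x(k+1)=\Phi\bar XG\,Z(x(k))+D(d(k)+w(k)),\qquad |d(k)|_\infty\le\delta|GZ(x(k))|_1 .
\end{equation}
If $N_i$ is the $i$-th row of $N$, then for all $k\ge0$,
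\begin{equation}\label{eq:band}
|s_i(k+1)|\le|D^\top N_i^\top|_1\big(\delta|GZ(x(k))|_1+|w(k)|_\infty\big).
\end{equation}
\end{theorem}

\begin{proof}
We have $A(k)=A(k)Z_0G=(\bar X-DW(k))G$, where the entries of $W(k)$ lie in $[-\delta,\delta]$. This gives \eqref{eq:loop} with $d(k)=-W(k)GZ(x(k))$. Since $N\Phi=0$, we obtain $s(k+1)=ND(d(k)+w(k))$, and \eqref{eq:band} follows.
\end{proof}

The width of the band depends on the state, which is bounded by the design below.

\subsection{Data-driven design of surface and controller}\label{sec:design}

Fix a matrix $C$ with $n_x$ columns. It describes a sector bound on $Q$, and in cases (L) and (G) we take $C=0$. The variables are a symmetric $P\in\R^{n_x\times n_x}$, matrices $Y\in\R^{T\times n_z}$ and $L\in\R^{n_u\times n_z}$, diagonal matrices $\Lambda\in\R^{T\times T}$ and $S\in\R^{n_w\times n_w}$, and scalars $\tau$ and $\gamma^2$. Define
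\[
\bar P=\diag(P,\tau I_{n_q}),\qquad R=P-D(S+I)D^\top,
\]
\[
\mathcal Y=\begin{bmatrix}\bar XY+BL\\ Y\\ PE_x^\top\\ CPE_x^\top\end{bmatrix},\qquad
\mathcal R=\diag(R,\Lambda,\gamma^2I,\tau I).
\]
The SDP minimizes $\gamma^2$ subject to
\begin{equation}\label{eq:sdp}
Z_0Y=\bar P,\qquad S\succ\delta^2\tr(\Lambda)\one\one^\top,\qquad
\begin{bmatrix}\bar P&\mathcal Y^\top\\ \mathcal Y&\mathcal R\end{bmatrix}\succ0 .
\end{equation}
The matrix $\Lambda$ assigns one multiplier to each sample, an idea taken from \citet{BDT21} and \citet{BSA23}.

\begin{theorem}\label{thm:design}
Let \eqref{eq:sdp} hold, and use \eqref{eq:controller} with
\[
G=Y\bar P^{-1},\qquad N=(B^\top R^{-1}B)^{-1}B^\top R^{-1}.
\]
Put $V(x)=x^\top P^{-1}x$. There is $\epsilon>0$ such that every transition $x\mapsto x^+$ of \eqref{eq:switched} at level $\delta$ satisfies
\begin{equation}\label{eq:diss}
V(x^+)-V(x)\le|w|^2-(\gamma^{-2}+\epsilon)|x|^2+\tau^{-1}\big(|Q(x)|^2-|Cx|^2\big).
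\end{equation}
Consequently, for some $c>0$ and $\lambda\in(0,1)$:
\begin{itemize}
\item[(a)] If $|Q(x)|\le|Cx|$ for all $x$, then $|x(k)|\le c(\lambda^k|x(0)|+\sup_j|w(j)|)$, and the controller has global gain $\gamma$ with zero bias.
\item[(b)] In case (L), the origin is locally exponentially stable for $w=0$, and the controller has local gain $\gamma$.
\item[(c)] In case (G), $|x(k)|\le c(\lambda^k|x(0)|+\sup_j|w(j)|+1)$, and the controller has global gain $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:sdp}, the matrices $\bar P,R,\Lambda,S$ are positive definite and $Z_0G=I$. Let $z=Z(x)$, $K=L\bar P^{-1}$ and $f=\Phi\bar XGz$. The matrix $\Phi$ is an orthogonal projection for the inner product given by $R^{-1}$, and $\Phi B=0$. Hence $|f|_{R^{-1}}\le|(\bar XG+BK)z|_{R^{-1}}$. Evaluating $\bar P-\mathcal Y^\top\mathcal R^{-1}\mathcal Y\succ0$ at $\bar P^{-1}z$ now gives, for some $\epsilon>0$,
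\begin{equation}\label{eq:d1}
|f|_{R^{-1}}^2+|Gz|_{\Lambda^{-1}}^2+(\gamma^{-2}+\epsilon)|x|^2+\tau^{-1}|Cx|^2\le V(x)+\tau^{-1}|Q(x)|^2 .
\end{equation}
The second constraint in \eqref{eq:sdp} says that $\delta^2\tr(\Lambda)\,\one^\top S^{-1}\one<1$. By \eqref{eq:loop} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:d2}
|d|_{S^{-1}}^2\le\delta^2(\one^\top S^{-1}\one)|Gz|_1^2\le|Gz|_{\Lambda^{-1}}^2 .
\end{equation}
Since $x^+=f+Dd+Dw$ and $P=R+DSD^\top+DD^\top$, every vector $y$ satisfies
$|y^\top x^+|^2\le(|f|_{R^{-1}}^2+|d|_{S^{-1}}^2+|w|^2)\,|y|_P^2$. The choice $y=P^{-1}x^+$ yields
\[
V(x^+)\le|f|_{R^{-1}}^2+|d|_{S^{-1}}^2+|w|^2 .
\]
Together with \eqref{eq:d1} and \eqref{eq:d2}, this proves \eqref{eq:diss}.

The last term of \eqref{eq:diss} is at most $\epsilon|x|^2+\beta$. Here $\beta=0$ everywhere in (a), $\beta=0$ near the origin in (b), and $\beta$ is a constant in (c). Thus $V(x^+)-V(x)\le|w|^2-\gamma^{-2}|x|^2+\beta$. In (b), if $V(x(0))+\sum_k|w(k)|^2$ is small, induction keeps the state in a sublevel set of $V$ on which this inequality holds. Iterating it gives the state bounds. Summing it over $k=0,\dots,H$ with $w(H)=0$ gives \eqref{eq:gain}.
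\end{proof}

Theorem~\ref{thm:design} allows any $D$ and imposes no cancellation constraint. Restricting $\Lambda$ and $S$ to multiples of the identity corresponds to the energy bound $W_0W_0^\top\preceq n_wT\delta^2I$, the type of relaxation used by \citet{LZS24}. We do not compare the two feasible sets literally, because their derivation uses the data relation \eqref{eq:data} without the term $BU_0$.

\subsection{Near-necessity of the design conditions}\label{sec:converse}

In this subsection $C=0$ and
\[
\kappa=\sqrt{\pi\ee\ln T}.
\]
We write $\gamma_{\rm sdp}(\delta)$ for the infimum of $\gamma$ subject to \eqref{eq:sdp}, with value $\infty$ if the constraints are infeasible. We also impose the usual matching condition of SMC.

\begin{assume}\label{ass:matched}
$\im D\subseteq\im B$, and $(A_x,B)$ is stabilizable.
\end{assume}

The argument has two parts. Lemma~\ref{lem:dual} turns infeasibility of the SDP into a linear adjoint system. Lemma~\ref{lem:key} drives the plant and the adjoint system with the same random signs, so that the control input drops out of their correlation.

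\begin{lemma}\label{lem:dual}
Let Assumption~\ref{ass:matched} hold. Suppose that \eqref{eq:sdp} is infeasible for a given $\gamma\in(0,\infty)$, or for every $\gamma$, in which case we put $\gamma=\infty$. Then there are matrices $\Gamma\succeq0$, $\Psi\succeq0$, $J$, $\Theta$ and $\Xi$ such that
\[
\alpha:=\sum_j\sqrt{(D^\top\Psi D)_{jj}}>0,\qquad \omega:=\sqrt{\tr(D^\top\Psi D)}>0,
\]
\begin{gather}
B^\top J=0,\qquad J\Gamma J^\top+\Psi\preceq\Gamma,\qquad (A_x^\top J+E_x^\top\Theta+\Xi)\Gamma=\Gamma,\label{eq:adj1}\\
z_t^\top\Theta\Gamma\Theta^\top z_t\le\delta^2\alpha^2\ \text{ for all }t,\qquad \tr(\Xi\Gamma\Xi^\top)\le\omega^2/\gamma^2.\label{eq:adj2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: elimination of $Y$, $L$ and $\tau$.} Let $\gamma$ be finite. We claim that no symmetric $P$, diagonal $\Lambda,S$ and scalar $\mu$ satisfy
\begin{gather}
\Lambda\succ0,\quad\mu>0,\quad S\succ\delta^2\tr(\Lambda)\one\one^\top,\quad P\succ D(S+\mu I)D^\top,\label{eq:red1}\\
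|y|_P^2+|Z_0^\top\theta|_\Lambda^2+\mu\gamma^2|v|^2>|A_x^\top y+E_x^\top\theta+v|_P^2\label{eq:red2}
\end{gather}
for all nonzero $(y,\theta,v)$ with $B^\top y=0$.

Suppose they do, and scale so that $\mu=1$. Put $\mathcal R_1=\diag(R,\Lambda,\gamma^2I)\succ0$, and consider
\[
\mathcal U=\{(\bar Xg+Bu,\,g,\,0):Z_0g=0,\ u\in\R^{n_u}\},\qquad
M=\begin{bmatrix}\bar XG_1+BK_1\\G_1\\I\end{bmatrix},\quad Z_0G_1=E_x .
\]
Adding elements of $\mathcal U$ to the columns of $M$ preserves its form. We may therefore choose $G_1$ and $K_1$ so that these columns are $\mathcal R_1^{-1}$-orthogonal to $\mathcal U$.

By matching, $B^\top y=0$ implies $D^\top y=0$, and hence $\bar X^\top y=Z_0^\top A^\top y$ and $|y|_R=|y|_P$. It follows that $\mathcal U^\perp$ consists of the vectors $\xi=(y,Z_0^\top\theta,v)$ with $B^\top y=0$, and that $M^\top\xi=A_x^\top y+E_x^\top\theta+v$ for these vectors. So \eqref{eq:red2} reads $|\xi|_{\mathcal R_1}^2>|M^\top\xi|_P^2$ on $\mathcal U^\perp\setminus\{0\}$.

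Take $\xi=\mathcal R_1^{-1}Mx$ and put $\Pi=M^\top\mathcal R_1^{-1}M\succ0$. We obtain $\Pi\succ\Pi P\Pi$, that is, $\Pi\prec P^{-1}$. Choose $G_2$ with $Z_0G_2=E_q$, and append the block column $(\bar XG_2,G_2,0)$ to $M$ to form $\bar M$. For small $\tau>0$ we have $\bar M^\top\mathcal R_1^{-1}\bar M\prec\bar P^{-1}$. Then $Y=[G_1,G_2]\bar P$ and $L=[K_1,0]\bar P$ satisfy \eqref{eq:sdp}. This contradiction proves the claim.

\emph{Step 2: separation.} The five conditions \eqref{eq:red1}--\eqref{eq:red2} ask a linear function of $(P,\Lambda,S,\mu)$ to lie in a product of open positive definite cones. Its range misses this product, so it is annihilated by positive semidefinite multipliers that are not all zero. Denote the first four by $\diag(\chi_t)$, $\chi$, $\Omega$ and $\Psi$. Represent the fifth as the covariance of a centred random vector $(y,\theta,v)$ with $B^\top y=0$. Put $\eta=A_x^\top y+E_x^\top\theta+v$. The coefficients of $P$, $S$, $\Lambda$ and $\mu$ give
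\begin{gather*}
\Cov\eta=\Cov y+\Psi,\qquad \Omega_{jj}=(D^\top\Psi D)_{jj},\\
\EE(z_t^\top\theta)^2+\chi_t=\delta^2\one^\top\Omega\one,\qquad \gamma^2\EE|v|^2+\chi=\omega^2 .
\end{gather*}
If $\Psi$ and $(y,\theta,v)$ vanished, all multipliers would vanish. We can thus normalize $\tr\Psi+\EE|(y,\theta,v)|^2=1$. Since $\Omega\succeq0$ implies $\one^\top\Omega\one\le\alpha^2$, we have
\begin{equation}\label{eq:dual}
\Cov\eta=\Cov y+\Psi,\qquad \EE(z_t^\top\theta)^2\le\delta^2\alpha^2,\qquad \EE|v|^2\le\omega^2/\gamma^2 .
\end{equation}
If \eqref{eq:sdp} is infeasible for every $\gamma$, a limit point of the normalized multipliers as $\gamma\to\infty$ satisfies \eqref{eq:dual} with $\gamma=\infty$.

Suppose that $\omega=0$, or equivalently $\alpha=0$. Then $v=0$, and $\theta=0$ by the rank of $Z_0$. Choose $F=A_x+BK_0$ Schur stable. Then $\eta=F^\top y$, so $F^\top(\Cov y)F=\Cov y+\Psi\succeq\Cov y$. Iteration gives $\Cov y=0$ and then $\Psi=0$, contrary to the normalization.

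\emph{Step 3: regression.} Let $\Gamma=\Cov\eta$, with pseudo-inverse $\Gamma^\dagger$, and put
\[
J=\EE[y\eta^\top]\Gamma^\dagger,\qquad\Theta=\EE[\theta\eta^\top]\Gamma^\dagger,\qquad\Xi=\EE[v\eta^\top]\Gamma^\dagger .
\]
Then $B^\top J=0$ and $A_x^\top J+E_x^\top\Theta+\Xi=\Gamma\Gamma^\dagger$. Linear regression does not increase covariance, so $J\Gamma J^\top\preceq\Cov y$, and likewise for $\Theta$ and $\Xi$. Now \eqref{eq:dual} gives \eqref{eq:adj1} and \eqref{eq:adj2}.
\end{proof}

We use these matrices to construct a random switching sequence. Fix $\rho>\kappa$ and the conjugate exponents
\[
\ell=2\ln T>2,\qquad p=\ell/(\ell-1)\in(1,2).
\]
Since $Z_0$ has full row rank,
\[
r(z)=\max\{\theta^\top z:\ |Z_0^\top\theta|_\infty\le1\}
\]
is a norm, and $|\theta^\top z|\le|Z_0^\top\theta|_\infty\,r(z)$ for all $\theta$ and $z$. Let $\theta_z$ be a maximizer.

Let $\varepsilon_{k,i}$ be independent and uniform on $\{-1,1\}^{n_x}$, and put
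\[
\psi_k=m^{-1/2}\Psi^{1/2}\sum_{i=1}^m\varepsilon_{k,i},\qquad\zeta_k=D^\top\psi_k,\qquad\bar\alpha=\EE|\zeta_k|_1 .
\]
Then $\EE|\zeta_k|^2=\omega^2$. By the central limit theorem and uniform integrability, $\bar\alpha\to\sqrt{2/\pi}\,\alpha$ as $m\to\infty$. As $T^{1/\ell}=\sqrt\ee$ and $\kappa\sqrt{2/\pi}=\sqrt{\ee\ell}$, we can fix $m$ so that
\begin{equation}\label{eq:m}
T^{1/\ell}\sqrt{\ell-1}\,\alpha\le\kappa\bar\alpha .
\end{equation}
Given a causal controller, an initial state and $\nu\ge0$, apply
\begin{equation}\label{eq:adversary}
A(k)=A+\rho\delta D\sgn(\zeta_k)\,\theta_{Z(x(k))}^\top,\qquad w(k)=\nu\zeta_k/\omega .
\end{equation}
The matrix $A(k)$ explains the data with the noise $W_0-\rho\delta\sgn(\zeta_k)\theta_{Z(x(k))}^\top Z_0$. Therefore $A(k)\in\Sigma((1+\rho)\delta)$. The state obeys
\begin{equation}\label{eq:random}
x(k+1)=AZ(x(k))+Bu(k)+D\big(\rho\delta\,r(Z(x(k)))\sgn(\zeta_k)+\nu\zeta_k/\omega\big).
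\end{equation}
Over a finite horizon $H$ there are finitely many outcomes, so all expectations exist. For a random vector $f$ write $\|f\|_{L^p}=(\EE|f|^p)^{1/p}$. For a random sequence write $\|f\|_p=(\sum_{k=0}^{H-1}\EE|f_k|^p)^{1/p}$, and similarly for other exponents.

\begin{lemma}\label{lem:key}
In this setting, let $a_k=\bar\alpha\rho\delta\,r(Z(x(k)))+\nu\omega$. There is a constant $c_0$, independent of the controller and of $x(0)$, $\nu$ and $H$, such that
\begin{equation}\label{eq:key}
\Big(1-\frac\kappa\rho\Big)\|a\|_p\le\frac\omega\gamma H^{1/2-1/\ell}\|x\|_2+c_0\big(\|Q(x)\|_p+\|x(H)\|_{L^p}\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|a\|_p>0$. Put $b_k=(a_k/\|a\|_p)^{p-1}$, so that
\[
\|b\|_\ell=1,\qquad\sum_{k<H}\EE\,a_kb_k=\|a\|_p .
\]
The variables $x(k)$, $u(k)$, $a_k$ and $b_k$ are functions of $\psi_0,\dots,\psi_{k-1}$. Define the adjoint state by
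\[
\eta_0=0,\qquad\eta_{k+1}=J\eta_k+b_k\psi_k .
\]
By \eqref{eq:adj1}, $\sum_{i\ge0}J^i\Psi(J^i)^\top\preceq\Gamma$. In particular, $\eta_k=\sum_{j<k}b_jJ^{k-1-j}\psi_j$ lies in $\im\Gamma$.

\emph{Step 1: moments of the adjoint state.} The two-point inequality of \citet{Bon70} states that, for real $f,g$ and $\ell\ge2$,
\[
\big(\tfrac12|f+g|^\ell+\tfrac12|f-g|^\ell\big)^{2/\ell}\le f^2+(\ell-1)g^2 .
\]
With Minkowski's inequality in $L^{\ell/2}$, it gives $\|f+g\varepsilon\|_{L^\ell}^2\le\|f\|_{L^\ell}^2+(\ell-1)\|g\|_{L^\ell}^2$ for a uniform sign $\varepsilon$ independent of the random pair $(f,g)$. Fix a vector $h$ and let $g_i=h^\top J^i\Psi(J^i)^\top h$, so that $\sum_ig_i\le h^\top\Gamma h$. Adding the signs one at a time, in temporal order, yields
\begin{equation}\label{eq:mom}
\|h^\top\eta_k\|_{L^\ell}^2\le(\ell-1)\sum_{j<k}g_{k-1-j}\|b_j\|_{L^\ell}^2,\qquad k\le H .
\end{equation}
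Young's convolution inequality with exponent $\ell/2$ then gives
\begin{equation}\label{eq:mom2}
\|h^\top\eta\|_\ell^2\le(\ell-1)\,h^\top\Gamma h .
\end{equation}
By \eqref{eq:mom}, the same bound holds for $\|h^\top\eta_H\|_{L^\ell}^2$. Summing over the coordinate vectors shows that
\begin{equation}\label{eq:b0}
\|\eta\|_\ell^2\le(\ell-1)\tr\Gamma,\qquad\|\eta_H\|_{L^\ell}^2\le(\ell-1)\tr\Gamma .
\end{equation}
Taking $h=\Theta^\top z_t$ in \eqref{eq:mom2}, and using \eqref{eq:adj2} and \eqref{eq:m}, we get
\begin{equation}\label{eq:b1}
\big\||Z_0^\top\Theta\eta|_\infty\big\|_\ell\le\Big(\sum_t\|z_t^\top\Theta\eta\|_\ell^\ell\Big)^{1/\ell}\le T^{1/\ell}\sqrt{\ell-1}\,\delta\alpha\le\kappa\delta\bar\alpha .
\end{equation}
Finally, the increments $b_j\psi_j$ are uncorrelated and have covariance $(\EE b_j^2)\Psi$. Hence
\begin{equation}\label{eq:b2}
\|\Xi\eta\|_2\le\sqrt{\tr(\Xi\Gamma\Xi^\top)}\,\|b\|_2\le\frac\omega\gamma H^{1/2-1/\ell}.
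\end{equation}

\emph{Step 2: correlation with the plant.} Multiply \eqref{eq:random} by $\eta_{k+1}^\top=(J\eta_k)^\top+b_k\psi_k^\top$. By \eqref{eq:adj1} and matching, $J^\top B=0$ and $J^\top D=0$. Moreover, $\psi_k$ is centred and independent of $(b_k,x(k),u(k))$. The input therefore disappears, whatever the controller:
\[
\EE\,\eta_{k+1}^\top x(k+1)=\EE\,(J\eta_k)^\top AZ(x(k))+\EE\,a_kb_k .
\]
Put $M_q=J^\top A_q+\Theta^\top E_q$. Since $\eta_k\in\im\Gamma$, the last identity in \eqref{eq:adj1} gives, for every $x$,
\[
(J\eta_k)^\top AZ(x)=\eta_k^\top x-(\Theta\eta_k)^\top Z(x)-(\Xi\eta_k)^\top x+\eta_k^\top M_qQ(x).
\]
Summing over $k<H$, we obtain
\[
\|a\|_p=\EE\,\eta_H^\top x(H)+\sum_{k<H}\EE\big[(\Theta\eta_k)^\top Z(x(k))+(\Xi\eta_k)^\top x(k)-\eta_k^\top M_qQ(x(k))\big].
\]
By H\"older's inequality and \eqref{eq:b1}, the terms $(\Theta\eta_k)^\top Z(x(k))$ contribute at most
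\[
\kappa\delta\bar\alpha\,\|r(Z(x))\|_p\le(\kappa/\rho)\|a\|_p .
\]
Bounding the remaining terms by H\"older's inequality with \eqref{eq:b2} and \eqref{eq:b0} proves \eqref{eq:key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:matched} hold, let $Q$ satisfy (L) or (G), let $C=0$, and let $\rho>\kappa=\sqrt{\pi\ee\ln T}$.
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:sdp} is infeasible for every $\gamma$. Then every causal controller fails on \eqref{eq:switched} at level $(1+\rho)\delta$, even with $w=0$. In case (L), there is a ball centred at the origin such that, from every $x(0)\ne0$, some sequence $A(k)$ takes the state outside it. In case (G), from every sufficiently large $x(0)$, some sequence $A(k)$ makes the state unbounded.
\item[(ii)] The optimal gains satisfy
\begin{equation}\label{eq:sandwich}
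\gamma_*(\delta)\le\gamma_{\rm sdp}(\delta)\le\frac{\rho}{\rho-\kappa}\,\gamma_*\big((1+\rho)\delta\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply the lemmas with $\gamma=\infty$ and $\nu=0$. Since $r$ is a norm and $|Z(x)|\ge|x|$, inequality \eqref{eq:key} gives
\[
\|x\|_p\le c_1\big(\|Q(x)\|_p+\|x(H)\|_{L^p}\big),
\]
where $c_1>0$ is independent of the controller, $x(0)$ and $H$. In case (G), there is $\beta$ such that $|Q(x)|\le|x|/(2c_1)+\beta$ for all $x$. In case (L), this holds with $\beta=0$ on a ball $\mathcal B$, and we suppose for contradiction that every realization stays in $\mathcal B$.

In both cases $\|x\|_p\le2c_1(\beta H^{1/p}+\|x(H)\|_{L^p})$. With $e_H=\sum_{k<H}\EE|x(k)|^p$ and $\lambda=1+(4c_1)^{-p}$, this implies $e_{H+1}\ge\lambda e_H-\beta^pH$ for all $H\ge1$. Therefore
\[
\lambda^{-H}e_{H+1}\ge|x(0)|^p-\beta^p\sum_{j\ge1}j\lambda^{-j}.
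\]
If the right-hand side is positive, then $e_H$ grows exponentially, so the realizations have no common bound. In case (L) this is a contradiction for every $x(0)\ne0$.

In case (G) we obtain a radius, independent of the controller, beyond which some finite admissible sequence $A(k)$ at least doubles $|x|$. The continuation of a causal controller after a fixed history is again a causal controller. Repeating the construction produces an unbounded trajectory.

(ii) The first inequality follows from Theorem~\ref{thm:design}. For the second, let a causal controller have gain $\gamma_0$ at level $(1+\rho)\delta$, and let \eqref{eq:sdp} be infeasible for some finite $\gamma>0$. Apply the lemmas with $x(0)=0$. Fix $H$, and let $\nu\to0$ in case (L) or $\nu\to\infty$ in case (G).

Uniformly over the finitely many outcomes, $w=O(\nu)$. Hence \eqref{eq:gain} applies, $x(k)=O(\nu)$ and $Q(x(k))=o(\nu)$ for $k\le H$. Since $\EE|w(k)|^2=\nu^2$, both $\|x\|_2$ and $\|x(H)\|_{L^p}$ are at most $\gamma_0\nu\sqrt H+o(\nu)$. Also $\|a\|_p\ge\nu\omega H^{1/p}$. Dividing \eqref{eq:key} by $\nu\omega H^{1/p}$ and passing to the limit gives
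\[
1-\frac\kappa\rho\le\frac{\gamma_0}{\gamma}+\frac{c_0\gamma_0}{\omega}H^{1/2-1/p}.
\]
As $p<2$, the last term vanishes when $H\to\infty$. Thus $\gamma\le\rho\gamma_0/(\rho-\kappa)$, and every larger $\gamma$ is feasible.
\end{proof}

The factor grows slowly: $\kappa<5.4$ for $T=30$, and $\kappa<10.9$ for $T=10^6$. Its constituents $\sqrt{\pi/2}$ and $\sqrt{\ln T}$ arise as in the rounding arguments of \citet{Nes98} and \citet{NRT99}. That random parameters can defeat every controller is the uncertainty threshold principle of \citet{AKG77}, which works with second moments. The new step is the adjoint process weighted by $a_k^{p-1}$, with $p$ close to one. It carries the rounding bound along a closed-loop trajectory whose distribution is shaped by an arbitrary controller.

\section{Analytical examples}\label{sec:examples}

Both plants simulated by \citet{LZS24} satisfy Assumption~\ref{ass:matched}. The pendulum falls under (G) with $Q(x)=\sin x_1$, and under (L) with $Q(x)=\sin x_1-x_1$. The cart-spring system falls under (L) with $Q(x)=(\ee^{-x_1}-1)x_1$.

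The following examples mark the limits of Theorem~\ref{thm:main}. They have no nonlinear term. The recorded noise is $W_0=0$, but the designer knows only the bound $\delta$.

\medskip
\noindent\textbf{Example 1: the order $\sqrt{\ln T}$ is sharp.}
Let $A=0$ and $B=D=I_n$ with $n\ge2$. Steer the state through all $T=2^n$ sign vectors. Then $\Sigma(\delta)$ consists of the matrices whose induced maximum norm is at most $\delta$. The controller $u=0$ is exponentially stabilizing, with finite gain, at every level below $1$.

Suppose that some state feedback makes $x^\top\Pi x$, with $\Pi\succ0$, strictly decrease for every model in $\Sigma(\delta)$. Let $u_i$ be its value at the unit vector $\mathbf e_i$. Averaging over the models $\delta\sigma\mathbf e_i^\top$, $\sigma\in\{-1,1\}^n$, gives $|u_i|_\Pi^2+\delta^2\tr\Pi<\Pi_{ii}$. Summing over $i$ yields $\delta<1/\sqrt n$.

Thus \eqref{eq:sdp}, like every design with such a quadratic certificate, fails at $\delta=1/\sqrt{\log_2T}$. For these $T$, the threshold $1+\kappa$ in Theorem~\ref{thm:main} cannot be lowered below $\sqrt{\log_2T}$. For comparison, $\kappa<2.44\sqrt{\log_2T}$.

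\medskip
\noindent\textbf{Example 2: an energy bound can lose $\sqrt T$.}
Let $n_x=1$, $A=0$, $B=D=1$ and $X_0=[1,0,\dots,0]$. The bound $WW^\top\le T\delta^2$ admits all models with $|A'|\le\delta\sqrt T$. For any $u$, one of them gives $|A'x+u|\ge\delta\sqrt T|x|$. A common quadratic Lyapunov function for this set therefore requires $\delta<1/\sqrt T$.

In contrast, \eqref{eq:sdp} is feasible for every $\delta<1$. Take $\Lambda=\diag(\lambda,1,\dots,1)$, $S=\delta^2(\lambda+T)$, $P=S+2$, $Y=P\mathbf e_1$, $L=0$ and $\tau=1$. The constraints reduce to $\lambda^{-1}+\gamma^{-2}<P^{-1}$, which holds when $\lambda$ and then $\gamma$ are chosen large.

\medskip
\noindent\textbf{Example 3: matching cannot be dropped.}
For any $\delta'>1$ we construct a controllable plant with $n_x=T=3$ for which \eqref{eq:sdp} is infeasible at $\delta=1$, although a causal controller is exponentially stabilizing with finite gain at level $\delta'$. The idea of acting on an oscillator only at a favourable phase is adapted from \citet{BM99}.

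Put $\Delta=4\delta'$, choose an integer $m\ge3$ with $\cos(\pi/m)-\Delta\sin(\pi/m)\ge1/2$, and let $\vartheta=2\pi/m$. With $\xi=x_1+\ii x_2$, the plant is
\[
\xi^+=\ee^{\ii\vartheta}(\xi+x_3+\ii w),\qquad x_3^+=u .
\]
Collect data from $\xi(0)=1/\epsilon$ and $x_3(0)=0$, where $0<\epsilon\le1$, with inputs $0,1,0$. Then $X_0$ is invertible, its last row is $[0,0,1]$, and $\mathbf e_3=x(2)-2\cos\vartheta\,x(1)+x(0)$. Hence $G=X_0^{-1}$ satisfies
\[
(Gx)_3=x_3,\qquad|Gx|_1\le4|x_3|+c\epsilon|\xi|\quad(x\in\R^3).
\]
Here and below, $c$ denotes constants that do not depend on $\epsilon$.

Suppose that \eqref{eq:sdp} holds with $\delta=1$. The estimates in the proof of Theorem~\ref{thm:design} remain valid for complex vectors and Hermitian forms. Taking $d=\ii x_3$ and $w=0$, they show that $\Phi A+\ii D\mathbf e_3^\top$ is Schur stable. But this matrix multiplies the linear functional $x_1+\ii x_2$ by $\ee^{\ii\vartheta}$, a contradiction.

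The competing controller works in blocks of $m+1$ steps, with time counted from the start of each block. Let $h=1/(2+2\Delta^2)$. Choose $j\in\{1,\dots,m\}$ such that $\ee^{\ii j\vartheta}\xi(0)=|\xi(0)|\ee^{\ii\phi}$ with $|\phi|\le\pi/m$. Apply $u(j-1)=-h|\xi(0)|$, and zero input at the other times. Every block after the first starts with $x_3=0$.

At level $\delta'$, the model error adds to $w$ a term of modulus at most $\delta'|Gx|_1\le\Delta|x_3|+c\epsilon|\xi|$. Consider a block starting with $x_3=0$, and first omit $w$ and the part bounded by $c\epsilon|\xi|$. For some $\sigma\in[-\Delta,\Delta]$, the block multiplies $|\xi|^2$ by
\[
|\ee^{\ii\phi}-h(1+\ii\sigma)|^2=1-2h(\cos\phi+\sigma\sin\phi)+h^2(1+\sigma^2)\le1-h/2 .
\]
With the omitted terms restored, the state within the block is bounded by $c(|\xi(0)|+\sum_{k\le m}|w(k)|)$, and so
\[
|\xi(m+1)|\le\big(\sqrt{1-h/2}+c\epsilon\big)|\xi(0)|+c\sum_{k=0}^m|w(k)| .
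\]
For small $\epsilon$ this gives exponential stability and a finite gain.

\section{Conclusion}\label{sec:conclusion}

One SDP designs a sliding surface and its controller from noisy data. For matched disturbances, a stabilizable linear part and a nonlinearity satisfying (L) or (G), no causal controller that is robust to switching among the consistent models tolerates a noise bound more than $1+\sqrt{\pi\ee\ln T}$ times as large. The order of this factor is optimal for quadratic certificates, and matching is essential. The best constant remains open, as does a converse for the sector-bounded case $C\ne0$.

\begin{thebibliography}{99}

\bibitem[Athans et~al.(1977)]{AKG77}
Athans, M., Ku, R., \& Gershwin, S.~B. (1977). The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Transactions on Automatic Control}, 22, 491--495.

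\bibitem[Bartolini et~al.(1995)]{BFU95}
Bartolini, G., Ferrara, A., \& Utkin, V.~I. (1995). Adaptive sliding mode control in discrete-time systems. \emph{Automatica}, 31, 769--773.

\bibitem[Ben-Tal \& Nemirovski(2002)]{BN02}
Ben-Tal, A., \& Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM Journal on Optimization}, 12, 811--833.

\bibitem[Berberich et~al.(2023)]{BSA23}
Berberich, J., Scherer, C.~W., \& Allg\"ower, F. (2023). Combining prior knowledge and data for robust controller design. \emph{IEEE Transactions on Automatic Control}, 68, 4618--4633.

\bibitem[Bisoffi et~al.(2021)]{BDT21}
Bisoffi, A., De~Persis, C., \& Tesi, P. (2021). Trade-offs in learning controllers from noisy data. \emph{Systems \& Control Letters}, 154, 104985.

\bibitem[Blanchini \& Megretski(1999)]{BM99}
Blanchini, F., \& Megretski, A. (1999). Robust state feedback control of LTV systems: Nonlinear is better than linear. \emph{IEEE Transactions on Automatic Control}, 44, 802--807.

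\bibitem[Bonami(1970)]{Bon70}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2), 335--402.

\bibitem[De~Persis et~al.(2023)]{DRT23}
De~Persis, C., Rotulo, M., \& Tesi, P. (2023). Learning controllers from data via approximate nonlinearity cancellation. \emph{IEEE Transactions on Automatic Control}, 68, 6082--6097.

\bibitem[De~Persis \& Tesi(2020)]{PT20}
De~Persis, C., \& Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. \emph{IEEE Transactions on Automatic Control}, 65, 909--924.

\bibitem[Huang et~al.(2026)]{HCW26}
Huang, H., Camlibel, M.~K., \& van Waarde, H.~J. (2026). A new noise model for data-driven control: Generalized Frobenius norm bounds. arXiv:2606.28557.

\bibitem[Lan et~al.(2024)]{LZS24}
Lan, J., Zhao, X., \& Sun, C. (2024). Data-driven sliding mode control for partially unknown nonlinear systems. arXiv:2403.16136.

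\bibitem[Martin et~al.(2023)]{MSA23}
Martin, T., Sch\"on, T.~B., \& Allg\"ower, F. (2023). Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey. \emph{Annual Reviews in Control}, 56, 100911.

\bibitem[Nemirovski et~al.(1999)]{NRT99}
Nemirovski, A., Roos, C., \& Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming}, 86, 463--473.

\bibitem[Nesterov(1998)]{Nes98}
Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9, 141--160.

\bibitem[Riva et~al.(2026)]{RIFF26}
Riva, G., Incremona, G.~P., Formentin, S., \& Ferrara, A. (2026). Robust data-driven model-reference control of linear perturbed systems via sliding mode generation. arXiv:2602.05442.

\bibitem[Shakouri et~al.(2026)]{SHW26}
Shakouri, A., Heidema, M., \& van Waarde, H.~J. (2026). Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010.

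\bibitem[van Waarde et~al.(2022)]{WCM22}
van Waarde, H.~J., Camlibel, M.~K., \& Mesbahi, M. (2022). From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma. \emph{IEEE Transactions on Automatic Control}, 67, 162--175.

\end{thebibliography}

\end{document}
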